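# Generic Well-Posedness and A Posteriori Error Control for the Binary Mumford-Shah Model with Unknown Intensities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The binary Mumford-Shah (Chan-Vese) model asks for a region and two intensities. Existing error estimates for the region treat the intensities as given, so that the problem has an exact convex relaxation. This paper treats the full non-convex problem for measurable gray value images on the unit cube in dimension $n\ge2$, with the region taken to be the brighter phase. We prove a sharp inequality, valid for every image, which bounds the squared area mismatch of two segmentations with common intensities by their excess over the global minimum. We deduce that, unless all optimal segmentations are constant, the global minimizer is unique and the energy grows quadratically around it in two situations: for every image and almost every pair of fidelity and area weights, and, without area term, for every fidelity weight and almost every digital image on a sufficiently fine grid. The inequality also yields guaranteed upper and lower bounds, with explicit constants, for the area mismatch to any non-constant global minimizer. Under quadratic growth these bounds agree up to $\varepsilon$ after $O(\log(1/\varepsilon))$ convex solves, and finite element minimizers converge at an algebraic rate. For the full Mumford-Shah functional we obtain uniqueness and Hölder stability almost surely, after an arbitrarily weak multiscale Gaussian noise is added to the image.

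## 1 Introduction

Mumford and Shah [27] proposed to approximate an image $u_0$ on a domain $\Omega\subset\mathbb R^n$ by a minimizer of
$$E_{\rm MS}[u]=\int_\Omega|\nabla u|^2+\alpha(u-u_0)^2\,dx+\beta\,\mathcal H^{n-1}(J_u),\tag{1.1}$$
where $\alpha,\beta>0$ and $J_u$ is the jump set of $u$. For bounded images, minimizers exist in $SBV(\Omega)$ [3]. The two-valued version, made popular by Chan and Vese [18], asks for $\chi\in BV(\Omega,\{0,1\})$ and intensities $c=(c_1,c_2)$ minimizing
$$E[\chi,c]=\int_\Omega\theta_1\chi+\theta_2(1-\chi)+\mu\chi\,dx+|\mathrm D\chi|(\Omega),\qquad\theta_i=\alpha(c_i-u_0)^2.\tag{1.2}$$
The area weight $\mu$ is part of the model in [18] and is often set to zero. For fixed $c$, Chan, Esedoğlu and Nikolova [17] showed that one may minimize over $BV(\Omega,[0,1])$ and threshold the result. The minimizers for fixed $c$ are nested as $\mu$ varies, and hence unique for all but countably many $\mu$ [1, 16].

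For fixed $c$ and $\mu=0$, Berkels, Effland and Rumpf [11] derived an a posteriori bound for the area of the misclassified region. Building on Repin [28] and Bartels [5], they bound the $L^2$-error of an approximate solution $v$ of a strictly convex relaxation by a duality gap. The area error is then controlled by this gap together with the measure of the set where $v$ is close to $\frac12$. The bound is useful if the relaxed solution crosses the threshold steeply, which they observe for many images. Duality gap estimators for total variation problems were developed further in [6, 7, 9]. In the related work [20], stability of the regions is derived from a non-degeneracy assumption on the second variation.

If the intensities are unknown, the problem stays non-convex after relaxation. Alternating schemes aim at partial minimizers (cf. [13]). On a fixed grid, the energy can be minimized globally by parametric methods or by branch and bound, as shown by Darbon [19], by Lempitsky, Blake and Rother [25], and by Strandmark, Kahl and Overgaard [30]. Convex liftings were proposed in [4, 12], and a $\Gamma$-convergent approximation in [29]. To our knowledge, no generic uniqueness theorem and no error estimate for the region have been available for global minimizers of (1.2).

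This paper provides both, without regularity or non-degeneracy assumptions on the image. The underlying observation is that global optimality of the intensities forces the problem for the region to be well conditioned. We work on the unit cube with $0\le u_0\le1$ and $c_1\ge c_2$ (see Section 2), and prove that
$$\frac{\alpha(c_1-c_2)^2}{2}\,\|\chi-\tilde\chi\|_{L^1}^2\le E[\chi,c]+E[\tilde\chi,c]-2\min E .$$
At the intensities of a non-constant global minimizer, this proves the steepness observed in [11] for every image (see Section 3). Our main result is that, unless all minimizers are constant, the global minimizer is unique and the energy grows quadratically around it. This holds for every image and almost every $(\alpha,\mu)$. For $\mu=0$ it holds for every $\alpha$ and almost every digital image whose pixels are small compared with $1/\alpha$ (see Section 4). We then derive guaranteed two-sided bounds for the area mismatch to non-constant global minimizers (see Section 5) and, under quadratic growth, a finite element convergence rate (see Section 6). Examples show that the exponent is optimal and that exceptional parameters do occur (see Section 7). Finally, we prove a weaker stability estimate for (1.1) with randomly perturbed images (see Section 8).

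## 2 The Binary Model with Unknown Intensities

Let $\Omega=(0,1)^n$ with $n\ge2$, let $u_0:\Omega\to[0,1]$ be measurable, and let $\alpha>0$ and $\mu\in\mathbb R$. The weight $\nu$ of [11] is $1/\alpha$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $[v>t]$ for superlevel sets, and $C_n$ for constants depending only on $n$. We set
$$\mathcal A=BV(\Omega,[0,1]),\qquad H=\{c\in\mathbb R^2:c_1\ge c_2\},\qquad T=H\cap[0,1]^2,$$
and define $E[v,c]$ for $v\in\mathcal A$ by (1.2).

A *minimizer* is a global minimizer of $E$ on $BV(\Omega,\{0,1\})\times H$, and $E_{\min}$ is its energy. For $\mu=0$ the constraint $c_1\ge c_2$ only fixes the labels. For $\mu\ne0$ it says that the area term acts on the brighter phase. Truncating $c$ to $T$ does not increase $E$, so minimizers exist by the direct method. We call a minimizer *proper* if $\chi$ is not constant. The *excess* of $(v,c)$ is $E[v,c]-E_{\min}$.

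We use three known properties of the total variation. By the coarea formula [3, Theorem 3.40],
$$E[v,c]=\int_0^1E[\chi_{[v>t]},c]\,dt\ \ge\ E_{\min}\qquad\text{for all }(v,c)\in\mathcal A\times H.\tag{2.1}$$
By the coarea formula and the submodularity of the perimeter [3, Proposition 3.38],
$$E[\max\{v,\tilde v\},c]+E[\min\{v,\tilde v\},c]\le E[v,c]+E[\tilde v,c].\tag{2.2}$$
Finally, every $\chi\in BV(\Omega,\{0,1\})$ with $a=\int_\Omega\chi\,dx$ satisfies the relative isoperimetric inequalities
$$|\mathrm D\chi|(\Omega)\ge4a(1-a),\qquad|\mathrm D\chi|(\Omega)\ge\gamma_n\big(a(1-a)\big)^{\frac{n-1}n}\tag{2.3}$$
with some $\gamma_n>0$. The first is due to Hadwiger (see [2]); for the second see [3].

Let $\bar u=\int_\Omega u_0\,dx$ and $V=\|u_0-\bar u\|_2^2\le\frac14$. With a pair $(v,c)$ we associate the numbers
$$a=\int_\Omega v\,dx,\qquad s=a(1-a),\qquad I=\int_\Omega v\,(u_0-\bar u)\,dx,$$
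$$d=c_1-c_2,\qquad m=ac_1+(1-a)c_2-\bar u .$$
A star marks the corresponding numbers for a minimizer $(\chi^*,c^*)$. For fixed $v$, the pair $(m,d)\in\mathbb R\times[0,\infty)$ parametrizes $H$ through
$$c_1=\bar u+m+(1-a)d,\qquad c_2=\bar u+m-ad .\tag{2.4}$$
Expanding the squares in (1.2) gives
$$E[v,c]=|\mathrm Dv|(\Omega)+\mu a+\alpha\big(V+m^2+d^2s-2dI\big).\tag{2.5}$$
Put $b=\max\{I,0\}^2/s$, with $b=0$ if $s=0$. Then
$$\hat E[v]:=\min_{c\in H}E[v,c]=|\mathrm Dv|(\Omega)+\mu a+\alpha(V-b),\tag{2.6}$$
and $0\le b\le V$ because the fidelity term is non-negative. Since $I\le\sqrt{bs}$, we obtain
$$E[v,c]-E_{\min}\ \ge\ E[v,c]-\hat E[v]\ \ge\ \alpha m^2+\alpha\big(d\sqrt s-\sqrt b\big)^2 .\tag{2.7}$$

**Lemma 2.1 (Proper minimizers).** *If $(\chi^*,c^*)$ is a proper minimizer, then $c_1^*$ and $c_2^*$ are the means of $u_0$ over the two phases, $m^*=0$, and $b^*=d^*I^*=(d^*)^2s^*$. Moreover,*
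$$|\mathrm D\chi^*|(\Omega)\le\alpha b^*,\qquad\alpha\ge\alpha(d^*)^2\ge4,\qquad s^*\ge b^*\ge(\gamma_n/\alpha)^n .$$

*Proof.* We have $\hat E[\chi^*]\le\min\{\hat E[0],\hat E[1]\}\le\alpha V+\mu a^*$. By (2.6) this means $0<|\mathrm D\chi^*|(\Omega)\le\alpha b^*$. Thus $I^*>0$, and minimizing (2.5) gives $m^*=0$ and $d^*=I^*/s^*$. By (2.4) the intensities are the means. In particular $c^*\in T$, $d^*\le1$ and $b^*\le s^*$. Now (2.3) yields $4s^*\le\alpha(d^*)^2s^*$ and $\gamma_n(b^*)^{(n-1)/n}\le\alpha b^*$. ∎

## 3 A Stability Inequality for Arbitrary Images

For fixed $c$, the functional $E[\cdot,c]$ is convex but not strictly convex, and it can have minimizers that are far apart (see Section 7). If the energy is measured against the minimum of the non-convex problem, however, a substitute for uniform convexity appears.

**Theorem 3.1 (Stability inequality).** *For all $v,\tilde v\in\mathcal A$ and $c\in H$,*
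$$\frac{\alpha(c_1-c_2)^2}{2}\,\|v-\tilde v\|_1^2\ \le\ E[v,c]+E[\tilde v,c]-2E_{\min}.\tag{3.1}$$

*Proof.* Let $m_+$ and $m_-$ be the values of $m$ for the pairs $(\max\{v,\tilde v\},c)$ and $(\min\{v,\tilde v\},c)$. By the definition of $m$,
$$m_+-m_-=(c_1-c_2)\,\|v-\tilde v\|_1 .$$
By (2.2) and (2.7), the right hand side of (3.1) is at least $\alpha(m_+^2+m_-^2)\ge\frac\alpha2(m_+-m_-)^2$. ∎

The proof combines two effects. If the region grows or shrinks, one gains energy by shifting both intensities together. Submodularity splits an arbitrary change of the region into a growing and a shrinking part, so that the two cannot cancel.

**Corollary 3.2 (The intensities control the region).** *Let $(\chi^*,c^*)$ be a proper minimizer. Then, for all $v\in\mathcal A$ and $c\in T$,*
$$\|v-\chi^*\|_1^2\le\tfrac12\big(E[v,c^*]-E_{\min}\big),\tag{3.2}$$
$$\|v-\chi^*\|_1^2\le E[v,c]-E_{\min}+3\alpha^2|c-c^*|^2 .\tag{3.3}$$

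*Proof.* Estimate (3.2) follows from (3.1) and $\alpha(d^*)^2\ge4$. When $c^*$ is replaced by $c$, the function $\theta_1-\theta_2$ changes pointwise by at most $3\alpha|c-c^*|$. With $e=\|v-\chi^*\|_1$, we therefore get
$$2e^2\le E[v,c^*]-E[\chi^*,c^*]\le E[v,c]-E[\chi^*,c]+3\alpha|c-c^*|\,e .$$
Now use $E[\chi^*,c]\ge E_{\min}$ and $3\alpha|c-c^*|\,e\le e^2+\frac94\alpha^2|c-c^*|^2$. ∎

The constant in (3.2) is independent of the image, the weights and the dimension. In particular, $\chi^*$ is the only minimizer of $E[\cdot,c^*]$ on $\mathcal A$. A proper minimizer is thus determined by its two intensities, and it inherits every symmetry of the image. A qualitative precursor without the perimeter is the fact that the Voronoi boundaries of an optimal quantizer carry no mass [23].

Next, we turn to the relaxation used in [11] for $\mu=0$,
$$E^{\rm rel}[u]=\int_\Omega u^2\theta_1+(1-u)^2\theta_2\,dx+|\mathrm Du|(\Omega).$$
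For $c\in T$ with $d>0$ it is strictly convex, because $\frac\alpha2d^2\le\theta_1+\theta_2\le2\alpha$. If $u$ is its minimizer and $t\in(0,1)$, then $\chi^t=\chi_{[u>t]}$ minimizes
$$\chi\mapsto E[\chi,c]+(2t-1)\int_\Omega(\theta_1+\theta_2)\chi\,dx\tag{3.4}$$
on $BV(\Omega,\{0,1\})$; see [16] and the proof of [11, Proposition 2.1].

**Corollary 3.3 (Steep profiles).** *Let $\mu=0$, let $(\chi^*,c^*)$ be a proper minimizer, and let $u$ minimize $E^{\rm rel}$ for $c=c^*$. Then*
$$\mathcal L^n\big(|u-\tfrac12|\le\eta\big)\le\frac{8\eta}{(d^*)^2}\qquad\text{for all }\eta\in(0,\tfrac12).$$

*Proof.* By (3.2) we have $\chi^{1/2}=\chi^*$. Comparing $\chi^{1/2\pm\eta}$ with $\chi^*$ in (3.4) gives
$$E[\chi^{1/2\pm\eta},c^*]-E_{\min}\le4\alpha\eta\,\|\chi^{1/2\pm\eta}-\chi^*\|_1 .$$
The level sets are nested, so the two norms on the right add up to $e=\|\chi^{1/2-\eta}-\chi^{1/2+\eta}\|_1$. Theorem 3.1 gives $\frac\alpha2(d^*)^2e^2\le4\alpha\eta e$. This bounds the measure of $[\frac12-\eta<u\le\frac12+\eta]$. Apply this bound with $\eta'>\eta$ and let $\eta'$ decrease to $\eta$. ∎

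The estimator of [11, Theorem 5.1] is $\inf_\eta\big(\mathcal L^n(|v-\frac12|\le\eta)+\eta^{-2}\mathrm{err}_u^2\big)$, where $\mathrm{err}_u\ge\|u-v\|_2$. In the setting of Corollary 3.3, Chebyshev's inequality bounds the expression in brackets by $16\eta(d^*)^{-2}+2\eta^{-2}\mathrm{err}_u^2$ for $\eta<\frac14$. At optimal intensities, that estimator is therefore at most $18(d^*)^{-2}\mathrm{err}_u^{2/3}$ once $\mathrm{err}_u<\frac18$.

## 4 Generic Uniqueness and Quadratic Growth

We call the problem *stable with constant $\kappa$* if it has a proper minimizer $(\chi^*,c^*)$ such that
$$\|v-\chi^*\|_1^2+|c-c^*|^2\le\kappa\,\big(E[v,c]-E_{\min}\big)\qquad\text{for all }(v,c)\in\mathcal A\times T.\tag{4.1}$$
A stable problem has exactly one minimizer. By (3.3), it suffices to verify (4.1) for the term $|c-c^*|^2$. This is why finitely many generic parameters are enough, although the region has infinitely many degrees of freedom.

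Generic linear perturbations are known to produce quadratic growth in finite dimensions (cf. [22], and [10] for a discrete analogue). We need the following quantitative form of this idea.

**Lemma 4.1.** *Let $G$ and $Y$ be real functions on a non-empty set $X$, with $G$ bounded below and $|Y|\le L$. For $r\in\mathbb R$ put*
$$\phi(r)=\inf_X\,(G+rY),\qquad k(r)=\sup_{t>0}\frac{2\phi(r)-\phi(r+t)-\phi(r-t)}{t^2}.$$
*Then $\mathcal L^1(k>K)\le4L/K$ for all $K>0$. If $k(r)<\infty$, if $x^*$ minimizes $G+rY$, and if $G(x)+rY(x)\le\phi(r)+\delta$, then*
$$|Y(x)-Y(x^*)|^2\le4k(r)\,\delta .$$

*Proof.* The function $\phi$ is concave and $L$-Lipschitz. Hence $\varrho=-\phi''$ is a non-negative measure of mass at most $2L$, and
$$2\phi(r)-\phi(r+t)-\phi(r-t)=\int_0^t\varrho\big((r-\tau,r+\tau)\big)\,d\tau\le t^2M\varrho(r),$$
where $M$ is the centered Hardy-Littlewood maximal operator. The first claim follows from the weak type bound $\mathcal L^1(M\varrho>K)\le2\varrho(\mathbb R)/K$.

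For every $t\in\mathbb R$ we have $\phi(r+t)\le\phi(r)+\delta+tY(x)$ and $\phi(r-t)\le\phi(r)-tY(x^*)$. Adding these inequalities gives
$$k(r)t^2+t\big(Y(x)-Y(x^*)\big)+\delta\ge0\qquad\text{for all }t\in\mathbb R,$$
which implies the second claim. ∎

**Theorem 4.2 (Every image, almost all weights).** *Let $u_0:\Omega\to[0,1]$ be measurable. For almost every $(\alpha,\mu)\in(0,\infty)\times\mathbb R$, either no minimizer is proper or the problem is stable.*

*More precisely, let $R\subset(0,\infty)\times\mathbb R$ be an axis-parallel square of side $\rho$, and let $K\ge1$. Outside a subset of $R$ of measure at most $8\rho/K$, this alternative holds with $\kappa=C_n\alpha^{2n+2}K$.*

*Proof.* Let $W(\alpha,\mu)$ be the infimum over $v\in\mathcal A$ of the right hand side of (2.6). It is defined and continuous on all of $\mathbb R^2$, and it equals $E_{\min}$ for $\alpha>0$. We apply Lemma 4.1 in the variable $\alpha$ with $Y=V-b$, and in the variable $\mu$ with $Y=a$. In both cases $L=1$ is admissible. The resulting functions $k_1$ and $k_2$ are lower semicontinuous on $\mathbb R^2$. By Fubini's theorem, both are at most $K$ outside a subset of $R$ of measure at most $8\rho/K$.

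Fix a point with $k_1,k_2\le K$ at which a proper minimizer $(\chi^*,c^*)$ exists. Let $(v,c)\in\mathcal A\times T$ have excess $\delta$. Since $\hat E[v]\le E_{\min}+\delta$, Lemma 4.1 gives
$$|a-a^*|\le2\sqrt{K\delta},\qquad|b-b^*|\le2\sqrt{K\delta}.$$
By (2.7) and $\alpha\ge4$, we also have $|m|\le\sqrt\delta$ and $|d\sqrt s-\sqrt b|\le\sqrt\delta$. Using $d^*\sqrt{s^*}=\sqrt{b^*}$, $d\le1$ and $|s-s^*|\le|a-a^*|$, we find
$$\sqrt{s^*}\,|d-d^*|\le d\,\big|\sqrt{s^*}-\sqrt s\big|+\big|d\sqrt s-\sqrt b\big|+\big|\sqrt b-\sqrt{b^*}\big|\le\frac{|a-a^*|}{\sqrt{s^*}}+\sqrt\delta+\frac{|b-b^*|}{\sqrt{b^*}} .$$
As $b^*\le s^*\le1$, it follows that $|d-d^*|\le5\sqrt{K\delta}/b^*$. By (2.4) and Lemma 2.1,
$$|c_i-c_i^*|\le|m|+|a-a^*|+|d-d^*|\le8\,(\alpha/\gamma_n)^n\sqrt{K\delta},\qquad i=1,2 .$$
Together with (3.3), this proves (4.1) with the stated constant. The first assertion follows by letting $K\to\infty$ and covering the half plane by countably many squares. ∎

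Neither the bound for $\kappa$ nor the bound for the measure of the exceptional set depends on the image.

For the model without area term, varying $\alpha$ alone is not enough (see Section 7). Instead we can vary the pixel values. Let $\varphi_1,\dots,\varphi_N\ge0$ be measurable functions on $\Omega$ with
$$\sum_i\varphi_i=1,\qquad\int_\Omega\varphi_i\,dx>0,\qquad\operatorname{diam}\,[\varphi_i>0]\le h_0 .$$
A *digital image* is a function $u_0=\sum_iz_i\varphi_i$ with $z\in[0,1]^N$. This covers piecewise constant images and the piecewise affine images of [11]. The region is still an arbitrary set of finite perimeter.

**Theorem 4.3 (Every fidelity weight, almost all digital images).** *There is $\varepsilon_n>0$, depending only on $n$, with the following property. If $\mu=0$ and $\alpha h_0\le\varepsilon_n$, then for almost every $z\in[0,1]^N$ either no minimizer is proper or the problem is stable.*

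*Proof.* **Step 1: each phase of a proper minimizer contains one of the sets $[\varphi_i>0]$, up to a null set.** Extend $[\chi^*=1]$ to a set $A\subset\mathbb R^n$ by repeated reflection in the faces of $\Omega$. Since $|\theta_1-\theta_2|\le\alpha$, we have
$$\mathrm{Per}(A;O)\le\mathrm{Per}(F;O)+\alpha\,\mathcal L^n\big((A\Delta F)\cap O\big)$$
for every measurable set $F$ and every open unit cube $O$ of the integer lattice. The set $A$ has no perimeter on the faces of these cubes. By summation, the same inequality holds for every ball $O$ with $A\Delta F\Subset O$. For such sets, the density estimate [26, Theorem 21.11] states that
$$\mathrm{Per}(A;B_r(x))\ge r^{n-1}/C_n\qquad\text{for all }x\in\Gamma:=\operatorname{supp}|\mathrm D\chi_A|\text{ and }r<1/\alpha .$$

Take $\varepsilon_n<1$, so that $h_0<1/\alpha\le\frac14$. A maximal $2h_0$-separated subset of $\Gamma\cap(-1,2)^n$ then has at most $C_nh_0^{1-n}|\mathrm D\chi^*|(\Omega)$ points. The balls of radius $4h_0$ around these points cover $\Omega\cap[\operatorname{dist}(\cdot,\Gamma)\le2h_0]$. By Lemma 2.1, this set has measure at most
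$$C_nh_0|\mathrm D\chi^*|(\Omega)\le C_nh_0\alpha s^*,$$
which is less than $\min\{a^*,1-a^*\}$ if $\varepsilon_n$ is small. Hence each phase has a density point $x\in\Omega$ with $\operatorname{dist}(x,\Gamma)>2h_0$. The function $\chi_A$ is constant almost everywhere on $B_{2h_0}(x)$, so any $i$ with $\varphi_i(x)>0$ has the required property.

**Step 2: the pixel averages are stable.** For $(v,c)\in\mathcal A\times T$ let $w=c_1v+c_2(1-v)$. Then
$$E[v,c]-\alpha\|u_0\|_2^2=G[v,c]-2\alpha\int_\Omega u_0\,w\,dx,\tag{4.2}$$
where $G$ is bounded below and does not depend on $u_0$. The right hand side is affine in each $z_i$, with slope $-2\alpha\int_\Omega\varphi_iw\,dx$. By Lemma 4.1 and Fubini's theorem, the $N$ associated functions $k$ are all finite at almost every $z$.

Fix such a $z$ and suppose that a proper minimizer exists. Let $(v,c)\in\mathcal A\times T$ have excess at most $\delta\in(0,1]$. From now on $C$ may depend on all the data, but not on $(v,c)$ or $\delta$. Lemma 4.1 gives
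$$\Big|\int_\Omega\varphi_i\,(w-w^*)\,dx\Big|\le C\sqrt\delta,\qquad i=1,\dots,N.\tag{4.3}$$

**Step 3: the pixel averages determine the intensities.** Put $y_1=c_1-\bar u$ and $y_2=\bar u-c_2$. By (2.4), $y_1^*$ and $y_2^*$ are positive and $y_1^*y_2^*=b^*$. Since $c_2\le w\le c_1$, Step 1 and (4.3) give the one-sided bounds
$$y_1+\epsilon\ge y_1^*,\qquad y_2+\epsilon\ge y_2^*,\qquad\text{where }\epsilon=C\sqrt\delta .\tag{4.4}$$

Next we bound the product $y_1y_2$ from above. We have $dI=\int_\Omega(u_0-\bar u)w\,dx$ and $u_0-\bar u=\sum_i(z_i-\bar u)\varphi_i$. Thus (4.3) yields $dI\le b^*+C\sqrt\delta$. Replacing $d$ by $(1-\sqrt\delta)d$ in (2.5) lowers the energy by at most $\delta$. This gives
$$2\sqrt\delta\,(d^2s-dI)\le\delta/\alpha+\delta d^2s,$$
and hence $d^2s\le dI+\sqrt\delta$. By (2.4) and (2.7),
$$y_1y_2=d^2s+md(2a-1)-m^2\le d^2s+|m|\le y_1^*y_2^*+C\sqrt\delta .$$
Together with (4.4), we obtain
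$$y_2^*(y_1+\epsilon-y_1^*)+y_1^*(y_2+\epsilon-y_2^*)\le(y_1+\epsilon)(y_2+\epsilon)-y_1^*y_2^*\le C\sqrt\delta .$$
Both terms on the left are non-negative, so $|c-c^*|^2\le C\delta$. For an excess larger than $1$, this bound holds because $T$ is bounded. Now (3.3) proves (4.1). ∎

Stability includes Lipschitz dependence on the image. Suppose the problem for $u_0$ is stable, and let $(\tilde\chi,\tilde c)$ with $\tilde c\in T$ be a minimizer for another image $\tilde u_0$ and the same weights. Put $e^2=\|\tilde\chi-\chi^*\|_1^2+|\tilde c-c^*|^2$. The representation (4.2) holds for all images and all $\mu$. It shows that the excess of $(\tilde\chi,\tilde c)$ for $u_0$ is at most $2\alpha\|\tilde u_0-u_0\|_\infty\|\tilde w-w^*\|_1$. Since $\|\tilde w-w^*\|_1\le\sqrt2\,e$, we conclude that
$$e\le3\alpha\kappa\,\|\tilde u_0-u_0\|_\infty .$$

## 5 A Posteriori Error Estimates for the Non-Convex Problem

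The constant $\kappa$ is not known in a computation. We now derive bounds that involve only computed quantities and hold without any genericity assumption.

Let $\mathcal Q$ be the set of fields $q\in H(\operatorname{div},\Omega)$ with $|q|\le1$ and vanishing normal trace. Then $|\mathrm Dv|(\Omega)=\sup_{q\in\mathcal Q}\int_\Omega v\operatorname{div}q\,dx$ for $v\in L^2(\Omega)$. Therefore
$$D[q,c]:=\int_\Omega\min\{\theta_1+\mu+\operatorname{div}q,\ \theta_2\}\,dx\ \le\ E[v,c]\qquad\text{for all }v\in\mathcal A,\ q\in\mathcal Q.$$
The minimax theorem, applied on the weakly compact convex set $L^2(\Omega,[0,1])$, gives $\sup_{\mathcal Q}D[\cdot,c]=\min_{\mathcal A}E[\cdot,c]$. By a *convex solve* we mean the computation, for given $c$, of a pair $(v,q)\in\mathcal A\times\mathcal Q$ whose gap $E[v,c]-D[q,c]$ is below a given positive tolerance. By (2.1), $v$ can be replaced by the characteristic function of one of its superlevel sets without increasing the gap.

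**Theorem 5.1 (Local error estimator).** *Let $(\chi^*,c^*)$ be a proper minimizer, and let $c\in H$ satisfy $|c-c^*|_\infty\le\ell/2$. Then every $q\in\mathcal Q$ satisfies*
$$D[q,c]\le E_{\min}+\tfrac14\alpha\ell^2 .\tag{5.1}$$
*If $c_1>c_2$, then for all $v\in\mathcal A$ and $q\in\mathcal Q$*
$$\|v-\chi^*\|_1^2\le\mathrm{err}^2[v,q,c,\ell]:=\frac{\frac2\alpha\big(E[v,c]-D[q,c]\big)+\ell^2}{(c_1-c_2)^2}.\tag{5.2}$$

*Proof.* Since the $c_i^*$ are the means of $u_0$ over the phases,
$$D[q,c]\le E[\chi^*,c]=E_{\min}+\alpha a^*(c_1-c_1^*)^2+\alpha(1-a^*)(c_2-c_2^*)^2\le E_{\min}+\tfrac14\alpha\ell^2 .$$
This proves (5.1). It also shows that
$$E[v,c]+E[\chi^*,c]-2E_{\min}\le E[v,c]-D[q,c]+\tfrac12\alpha\ell^2,$$
and (5.2) follows from Theorem 3.1. ∎

It remains to locate $c^*$. Following the branch and bound approach of [25, 30], we use (5.1) to discard squares in the plane of intensities. By Lemma 2.1, $c^*$ lies in
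$$T_0=\{c\in T:c_1-c_2\ge2/\sqrt\alpha\}.$$
Let $E_0=\alpha V+\min\{0,\mu\}$ be the least energy of a constant segmentation. All squares are closed, and $c_Z$ denotes the center of a square $Z$.

**Algorithm 1.** Start with the single candidate $[0,1]^2$. For $j=0,1,2,\dots$ put $\ell_j=2^{-j}$ and perform the following steps.

1. For each candidate $Z$, compute $(v_Z,q_Z)\in\mathcal A\times\mathcal Q$ with $E[v_Z,c_Z]-D[q_Z,c_Z]\le\frac12\alpha\ell_j^2$.
2. Let $U_j$ be the minimum of $E_0$ and all values $E[v_Z,c_Z]$ computed so far.
3. Let $\mathcal Z_j$ be the set of candidates with $D[q_Z,c_Z]\le U_j+\frac14\alpha\ell_j^2$.
4. Split each $Z\in\mathcal Z_j$ into four squares. Those that meet $T_0$ are the next candidates.

All centers lie in $T$, so $U_j\ge E_{\min}$. Now let $j\ge1$ and $\ell_j\le1/\sqrt\alpha$. The center of every $Z\in\mathcal Z_j$ then satisfies $c_1-c_2\ge2/\sqrt\alpha-\ell_j\ge1/\sqrt\alpha$, so that
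$$\mathrm{err}_Z:=\mathrm{err}[v_Z,q_Z,c_Z,\ell_j]\le\sqrt{2\alpha}\,\ell_j .\tag{5.3}$$
For a segmentation $\chi\in L^1(\Omega)$, obtained by any method, we define
$$\mathrm{err}_j^+[\chi]=\max_{Z\in\mathcal Z_j}\big(\|\chi-v_Z\|_1+\mathrm{err}_Z\big),\qquad\mathrm{err}_j^-[\chi]=\min_{Z\in\mathcal Z_j}\big(\|\chi-v_Z\|_1-\mathrm{err}_Z\big).$$

**Theorem 5.2 (Global error estimator).** *Let $j\ge1$ and $\ell_j\le1/\sqrt\alpha$.*

*(i) If $(\chi^*,c^*)$ is a proper minimizer, then $c^*$ lies in a square of $\mathcal Z_j$, and*
$$\mathrm{err}_j^-[\chi]\le\|\chi-\chi^*\|_1\le\mathrm{err}_j^+[\chi].$$
*If $U_j<E_0$, then all minimizers are proper.*

*(ii) If all minimizers are proper, then $U_j<E_0$ for large $j$. Moreover, $\mathrm{err}_j^+[\chi]$ and $\mathrm{err}_j^-[\chi]$ converge to the largest and the smallest value of $\|\chi-\chi^*\|_1$ over all minimizers, respectively.*

*(iii) If the problem is stable with constant $\kappa$, then*
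$$\#\mathcal Z_j\le\big(1+\sqrt{6\alpha\kappa}\big)^2,\qquad\mathrm{err}_j^+[\chi]-\mathrm{err}_j^-[\chi]\le\big(\sqrt{6\kappa}+\sqrt8\big)\sqrt\alpha\;2^{-j}.$$

*Proof.* By (5.1) and $U_j\ge E_{\min}$, a candidate containing $c^*$ is kept in step 3. One of its four parts contains $c^*\in T_0$ and is again a candidate. By induction, $c^*$ lies in some $Z\in\mathcal Z_j$. For this square, Theorem 5.1 gives $\|v_Z-\chi^*\|_1\le\mathrm{err}_Z$, and the triangle inequality yields the two bounds. A constant minimizer has energy $E_0$, which is impossible if $U_j<E_0$. This proves (i).

For the same square, step 1 and (5.1) give $U_j\le E[v_Z,c_Z]\le E_{\min}+\frac34\alpha\ell_j^2$. Hence $U_j\to E_{\min}$, and steps 1 and 3 imply
$$E[v_Z,c_Z]\le E_{\min}+\tfrac32\alpha\ell_j^2\qquad\text{for all }Z\in\mathcal Z_j.\tag{5.4}$$

In the situation of (ii) we have $E_{\min}<E_0$, which gives the first claim. Take any sequence $Z_j\in\mathcal Z_j$. By (5.4), the pairs $(v_{Z_j},c_{Z_j})$ are precompact in $L^1(\Omega)\times T$. By lower semicontinuity, every limit point $(v,c)$ satisfies $E[v,c]=E_{\min}$, and $c\in T_0$. By (2.1), some $(\chi_{[v>t]},c)$ is a minimizer, and Theorem 3.1 shows that $v=\chi_{[v>t]}$. Thus the distance from $v_Z$ to the set of optimal segmentations tends to zero uniformly in $Z\in\mathcal Z_j$. Together with (i) and (5.3), this proves (ii).

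In the situation of (iii), the estimates (4.1) and (5.4) bound both $\|v_Z-\chi^*\|_1$ and $|c_Z-c^*|$ by $\frac12\sqrt{6\alpha\kappa}\,\ell_j$. The centers lie on a grid of spacing $\ell_j$, which gives the bound for $\#\mathcal Z_j$. The second bound follows from (5.3) and the triangle inequality. ∎

For a stable problem, the misclassified area is therefore determined up to $\varepsilon$ by $O(\log(1/\varepsilon))$ convex solves. The smallest gap required is of order $\varepsilon^2$, and the number of solves at each level of accuracy is bounded.

## 6 Finite Element Discretization

Consider a shape regular family of conforming simplicial meshes of $\Omega$ with mesh size $h\le1$. Let $\mathcal A_h$ consist of the continuous, piecewise affine functions in $\mathcal A$, and let $\mathcal Q_h$ consist of the lowest order Raviart-Thomas fields in $\mathcal Q$. All integrals are assumed to be evaluated exactly. The following energy estimates use the standard smoothing argument (cf. [8, 31], and [9] for the rescaling of the dual field).

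**Proposition 6.1.** *For every $c\in T$ there is $v_h\in\mathcal A_h$ with $E[v_h,c]\le\min_{\mathcal A}E[\cdot,c]+Ch^{1/2}$. If $u_0\in BV(\Omega)$, there is also $q_h\in\mathcal Q_h$ with*
$$D[q_h,c]\ge\min_{\mathcal A}E[\cdot,c]-C\big(1+|\mathrm Du_0|(\Omega)\big)h^{1/2}.$$
*Here $C$ depends only on $n$, $\alpha$, $\mu$ and the shape regularity.*

*Proof.* Let $\epsilon=h^{1/2}$. A subscript $\epsilon$ denotes extension by reflection, followed by convolution with a radial mollifier of radius $\epsilon$. For vector fields the normal component is reflected oddly.

A minimizer $v$ of $E[\cdot,c]$ on $\mathcal A$ satisfies $|\mathrm Dv|(\Omega)\le\alpha+|\mu|$. We have $\|\nabla v_\epsilon\|_1\le|\mathrm Dv|(\Omega)$ and $\|v_\epsilon-v\|_1\le C\epsilon$. On a simplex containing $x$, the Hessian of $v_\epsilon$ is bounded by $C\epsilon^{-n-1}|\mathrm Dv|(B_{2\epsilon}(x))$. Integrating over $x$ shows that the nodal interpolant $v_h\in\mathcal A_h$ of $v_\epsilon$ satisfies $\|v_h-v_\epsilon\|_{W^{1,1}}\le Ch/\epsilon$. This proves the first claim.

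Choose $q\in\mathcal Q$ with $D[q,c]\ge E[v,c]-h$, and let $\tilde q$ be the Raviart-Thomas interpolant of $q_\epsilon$. Its normal trace vanishes, and $|\tilde q|\le1+Ch/\epsilon=:1/t$. Moreover $\operatorname{div}\tilde q=S\operatorname{div}q$, where $Sf$ denotes the elementwise mean of $f_\epsilon$. The operator $S$ is positive and preserves integrals, so $\int_\Omega\min\{Sf,0\}\,dx\ge\int_\Omega\min\{f,0\}\,dx$. We apply this to $f=g+\operatorname{div}q$, where $g=\theta_1+\mu-\theta_2$, and obtain
$$D[\tilde q,c]\ge D[q,c]-\|g-Sg\|_1\ge D[q,c]-C\epsilon\,|\mathrm Du_0|(\Omega).$$
Finally, $q_h=t\tilde q$ belongs to $\mathcal Q_h$, and concavity gives $D[q_h,c]\ge tD[\tilde q,c]+(1-t)D[0,c]$. Since $1-t\le Ch/\epsilon$, $D[0,c]\ge-|\mu|$ and $E[v,c]\le\alpha$, the second claim follows. ∎

For images of bounded variation, step 1 of Algorithm 1 can thus be carried out in these finite element spaces. Stability turns the energy estimate into an estimate for the segmentation.

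**Corollary 6.2 (A priori estimate).** *Let the problem be stable with constant $\kappa$, and let $(v_h,c_h)$ minimize $E$ on $\mathcal A_h\times T$. Then*
$$\big\|\chi_{[v_h>\frac12]}-\chi^*\big\|_1+|c_h-c^*|\le C\sqrt\kappa\;h^{1/4}.$$

*Proof.* By Proposition 6.1 with $c=c^*$, the excess of $(v_h,c_h)$ is at most $Ch^{1/2}$. Now use (4.1) and the pointwise bound $|\chi_{[v_h>1/2]}-\chi^*|\le2|v_h-\chi^*|$. ∎

We do not claim that the exponent $\frac14$ is optimal. For a stable problem, any conforming method with energy error $\delta$ has an area error of at most $2\sqrt{\kappa\delta}$.

## 7 Examples and Sharpness

Let $u_0$ be a non-increasing function of $x_1$ alone, and put $\chi_a=\chi_{[x_1<a]}$. For $c\in H$, the function $\theta_1-\theta_2$ is non-decreasing in $x_1$. The energy of any $\chi$ is at least the average of the one-dimensional energies of its slices in the $x_1$-direction. The energy of a slice does not increase if it is replaced by the initial interval of the same length. Hence $E[\cdot,c]$ is minimized by some $\chi_a$, and $E_{\min}=\min_{a\in[0,1]}\hat E[\chi_a]$.

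**Three stripes.** Let $u_0$ take the values $1,\frac12,0$ on three stripes of width $\frac13$. Then $I=\frac12\min\{a,\frac13,1-a\}$ for $\chi_a$, and $b$ attains its maximum $\frac18$ at $a=\frac13$ and $a=\frac23$. For $\mu=0$ and every $\alpha>8$, both
$$\big(\chi_{1/3},(1,\tfrac14)\big)\qquad\text{and}\qquad\big(\chi_{2/3},(\tfrac34,0)\big)$$
are minimizers. This has the following consequences.

- Theorem 4.2 fails if $\mu=0$ is fixed and only $\alpha$ varies. Theorem 4.3 does not hold for all digital images.
- For $c=(\frac78,\frac18)$, both segmentations have excess $\alpha/64$. Both sides of (3.1) then equal $\alpha/32$, so the constant in Theorem 3.1 is optimal.
- For this $c$, every $\chi_a$ with $\frac13\le a\le\frac23$ minimizes $E[\cdot,c]$. At non-optimal intensities, the gap alone therefore gives no control of the region. With $\ell=\frac14$ and vanishing gap, (5.2) gives $\mathrm{err}=\frac13$, which is exactly $\|\chi_{1/3}-\chi_{2/3}\|_1$.
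- For $\mu\ne0$, both pairs have excess at most $|\mu|$, so (4.1) forces $\kappa\ge1/(36|\mu|)$. The decay $1/K$ of the exceptional measure in Theorem 4.2 is thus optimal.

**A ramp.** Let $u_0=1-x_1$. Then $b=\frac14a(1-a)$ for $\chi_a$. For $\alpha>16$ and small $|\mu|$, the minimum is attained at some $a^*\in(0,1)$, and
$$\hat E[\chi_a]-E_{\min}=\tfrac\alpha4\,\|\chi_a-\chi_{a^*}\|_1^2\qquad\text{for }0<a<1 .$$
On an open set of weights, the exponent $2$ in (4.1) therefore cannot be lowered.

## 8 The Full Mumford-Shah Functional

The functional (1.1) is not submodular, so the argument of Section 3 does not apply to it. A weaker estimate holds if the image is perturbed at all scales. For $j\ge1$, let $\xi_j$ be constant on each dyadic cube of side $2^{-j}$. Let the values of all these functions be independent standard Gaussian variables. For $\sigma>0$ put
$$f=u_0+\sigma\sum_{j\ge1}j^{-2}\xi_j .$$
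Since $\mathbb E\|\xi_j\|_\infty\le C_n\sqrt j$, the series converges in $L^\infty(\Omega)$ almost surely, and $\mathbb E\|f-u_0\|_\infty\le C_n\sigma$.

Uniqueness of the maximizer of a Gaussian process is classical [24], and diameters of sets of almost minimizers were studied in [14]. Our proof uses a Gaussian resampling argument in the spirit of [21].

**Theorem 8.1 (Stability for noisy images).** *Let $u_0\in L^\infty(\Omega)$ and $\sigma>0$, and consider (1.1) on $SBV(\Omega)$ with $f$ in place of $u_0$. Almost surely the minimizer $u^*$ is unique, and there is a finite random constant $C$ such that*
$$\|u-u^*\|_2^2\le C\,\delta^{1/n}|\log\delta|^6$$
*whenever $\|u\|_\infty\le\|f\|_\infty$, $0<\delta\le\frac12$ and $E_{\rm MS}[u]\le E_{\rm MS}[u^*]+\delta$.*

*Proof.* For $M\in\mathbb N$, let $\mathcal K_M$ be the set of functions of finite energy with $\|u\|_\infty\le M$ and $|\mathrm Du|(\Omega)\le M$. Fix $j\ge1$ and put $h=2^{-j}$. Let $\Pi$ be the projection onto functions that are constant on the dyadic cubes $P$ of side $h$, and let
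$$\mathcal S_j=\Big\{u\in\mathcal K_M:E_{\rm MS}[u]<\inf_{\mathcal K_M}E_{\rm MS}+h^n\Big\}.$$
The diameters of $\mathcal S_j$ and $\Pi\mathcal S_j$ are lower semicontinuous in $f\in L^1(\Omega)$, hence measurable. Constants may depend on $n$, $\alpha$, $\sigma$ and $M$.

We condition on all $\xi_i$ with $i\ne j$ and let $\zeta$ be the vector of values of $\xi_j$. Up to a term independent of $u$, the energy equals $G[u]-\zeta\cdot X[u]$. Here $G$ is bounded below on $\mathcal K_M$ and does not depend on $\zeta$, and
$$X[u]=2\alpha\sigma j^{-2}\Big(\int_Pu\,dx\Big)_P,\qquad|X[u]|=2\alpha\sigma j^{-2}h^{n/2}\|\Pi u\|_2 .$$
Put $\Phi(\zeta)=\sup_{\mathcal K_M}(\zeta\cdot X-G)$ and $\omega=\mathbb E\sup_{\mathcal K_M}|\zeta\cdot X|$. Let $\zeta'$ be an independent copy of $\zeta$. For $u,\tilde u\in\mathcal S_j$ and $t>0$,
$$\Phi(\zeta+t\zeta')\ge\Phi(\zeta)-h^n+t\max\{\zeta'\cdot X[u],\ \zeta'\cdot X[\tilde u]\}.$$
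The mean of this maximum with respect to $\zeta'$ is $|X[u]-X[\tilde u]|/\sqrt{2\pi}$. We average over $\zeta'$, take the supremum over $u$ and $\tilde u$, and average over $\zeta$. Since $\zeta+t\zeta'$ has the law of $\sqrt{1+t^2}\,\zeta$, we get
$$\frac t{\sqrt{2\pi}}\,\mathbb E\operatorname{diam}X[\mathcal S_j]\le h^n+\mathbb E\,\Phi\big(\sqrt{1+t^2}\,\zeta\big)-\mathbb E\,\Phi(\zeta)\le h^n+\frac{t^2}2\,\omega .$$
Optimizing in $t$ gives $\mathbb E\operatorname{diam}X[\mathcal S_j]\le2\sqrt{\pi h^n\omega}$.

To estimate $\omega$, we expand $\xi_j$ in the orthonormal Haar basis of the range of $\Pi$. The coefficients are independent Gaussians of variance $h^n$, so their largest modulus has mean at most $Ch^{n/2}\sqrt j$. For a non-constant Haar function $\psi$ on a cube $O$ of side $2^{-i}$, Poincaré's inequality gives
$$\Big|\int_\Omega\psi u\,dx\Big|\le C\,2^{i(n/2-1)}|\mathrm Du|(O).$$
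For $u\in\mathcal K_M$, the moduli of the coefficients of $\Pi u$ therefore sum to at most $Cjh^{1-n/2}$. Consequently $\omega\le Cj^{-1/2}h$, and
$$\mathbb E\operatorname{diam}_{L^2}\Pi\mathcal S_j\le Cj^2h^{-n/2}\big(h^nj^{-1/2}h\big)^{1/2}=Cj^{7/4}h^{1/2}.$$

On $\mathcal K_M$ we have $\|u-\Pi u\|_2^2\le2M\|u-\Pi u\|_1\le Ch$, so the same bound holds for $\mathbb E\operatorname{diam}_{L^2}\mathcal S_j$. The series $\sum_jj^{-3}2^{j/2}\operatorname{diam}_{L^2}\mathcal S_j$ thus has finite mean. Almost surely, its terms are bounded for every $M\in\mathbb N$.

Fix such a realization. By truncation, every minimizer is bounded by $\|f\|_\infty$. Every $u$ with this bound satisfies
$$|\mathrm Du|(\Omega)\le\|\nabla u\|_2+2\|f\|_\infty\mathcal H^{n-1}(J_u).$$
Hence one set $\mathcal K_M$ contains all minimizers and all functions in the statement. If $2^{-n(j+1)}\le\delta<2^{-nj}$ for some $j\ge1$, then $u,u^*\in\mathcal S_j$, and
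$$\|u-u^*\|_2^2\le Cj^62^{-j}\le C\delta^{1/n}|\log\delta|^6 .$$
The range $2^{-n}\le\delta\le\frac12$ is covered by enlarging $C$. Letting $\delta\to0$ proves uniqueness. ∎

For two-valued functions with the same values, the squared $L^2$-distance is a multiple of the area mismatch. In the plane, Theorem 8.1 thus has the same exponent as (4.1), up to the logarithm.

## 9 Conclusions

At the intensities of a proper global minimizer, the region in the binary Mumford-Shah model obeys a quadratic stability estimate with an absolute constant. All remaining ill-conditioning lies in the two intensities. Whenever a proper minimizer exists, this ill-conditioning is absent for almost all weights and, without area term, for almost all sufficiently fine digital images. In these cases the misclassified area can be certified with logarithmically many convex solves. The bounds of Section 5 remain valid for all proper minimizers at exceptional parameters.

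The bound for $\kappa$ in Theorem 4.2 is a worst case over all images and does not enter the estimator. We have not tested Algorithm 1 numerically. We also do not know whether the resolution condition in Theorem 4.3 can be removed. For the full functional, Theorem 8.1 is not yet an a posteriori estimate. That would require a computable constant and convergent lower bounds for the minimal energy, and the calibration lifting can have a gap, at least under Dirichlet conditions [15].
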